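\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{The Complexity of Cut-Bayesian and Semi-Modular Posterior Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many density evaluations and Markov transitions are needed to compute expectations under cut, semi-modular and full Bayesian posteriors from black-box kernels that mix from warm starts. The answer is a single formula that holds for every cut distribution in fixed dimension and every level of feedback. For a regular cut distribution on $\mathbb{R}^k$ with spread $D$ in the information metric, mixing time $\tau$, feedback $\eta\in[0,1]$ and accuracy $\epsilon$, the minimax cost is
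\[
\tau\left(\epsilon^{-2}+D\,\epsilon^{-2+2/k}+\eta^2D^2\epsilon^{-2}\right).
\]
The middle term is the length of a travelling salesman tour through $\epsilon^{-2}$ draws of the cut parameter. No algorithm can avoid it, even by choosing the draws dependently or adaptively. The last term is the price of feedback, and it separates full Bayes from cut Bayes by a polynomial factor. A sequential Monte Carlo method on a tree attains the bound without assuming that importance weights have finite variance.
\end{abstract}

\section{Introduction}

Large scientific models are assembled from modules, and some modules deserve more trust than others. A cut posterior fixes the distribution of a parameter $\nu$ using the trusted modules, and then updates the remaining parameter $\theta$ conditionally on $\nu$ (Liu et al., 2009; Plummer, 2015). A semi-modular posterior lets a controlled amount of information flow back to $\nu$, and so interpolates between the cut and ordinary Bayesian inference (Carmona and Nicholls, 2020; Nicholls et al., 2022).

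Cutting protects against misspecification, but its effect on computation is less clear. It removes the need to learn the marginal posterior of $\nu$. It also replaces one target by a family of conditional posteriors, and the standard approach runs a separate Markov chain for each draw of $\nu$. Partial feedback can look harder than either extreme. Its simplest form raises an intractable marginal likelihood to a power, and Nicholls et al.\ (2022, Section 3.2) report that they know no practical implementation.

Mathews et al.\ (2024) proposed to carry particles from one conditional posterior to the next by sequential Monte Carlo (SMC). Up to logarithms, their guarantee costs $\tau\epsilon^{-2}\max\{\mathcal{E},\epsilon^{-2}\}$ transitions, where $\tau$ is a warm mixing time and $\mathcal{E}$ bounds the $\chi^2$-divergence between consecutive targets. They also suggested visiting the draws in the order of a short travelling salesman tour. They closed by asking whether SMC extends to semi-modular inference, and whether dependent draws give better bounds. Behind both questions is a more basic one: what does modular inference have to cost?

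We answer this question for algorithms that, like theirs, use density evaluations and black-box Markov kernels. The results have three main features.
\begin{enumerate}
\item The upper and lower bounds match, up to logarithmic factors in the budget, for each individual cut distribution. It may have atoms, heavy tails or many modes.
\item The lower bound applies to all adaptive algorithms, while the upper bound uses independent draws from a reweighted cut distribution. In fixed dimension, dependence can therefore save only logarithmic factors. For regular cut distributions the travelling salesman length is the true cost of moving between targets.
\item One method covers the whole range from cut to full Bayes, and is optimal throughout.
\end{enumerate}

Other approaches to cut posteriors include couplings (Jacob et al., 2020), stochastic approximation (Liu and Goudie, 2022), variational inference (Yu et al., 2023) and emulation (Hutchings et al., 2024). The closest complexity results concern a single annealing path. For $T$ intermediate targets and spectral gap $1/\tau$, Le Fay et al.\ (2026) estimate a final expectation at cost about $\tau(T+\epsilon^{-2})$. For normalizing constants they bound the worst-case cost of waste-free SMC between $\tau T^2\epsilon^{-2}$ and $\tau T^3\epsilon^{-2}$. For Gibbs partition functions, \v{S}tefankovi\v{c} et al.\ (2009) obtain costs quadratic in the schedule length, and Kolmogorov (2018) proves a lower bound for a sampling oracle. Boixo and Somma (2010) prove a quantum lower bound of the form path length divided by gap. A single path corresponds to a cut distribution with one or two atoms. To our knowledge, the dependence of the optimal cost on a general cut distribution and on the feedback has not been determined before.

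Section~\ref{sec:main} states the main theorem and describes the method. Section~\ref{sec:examples} evaluates the complexity in examples, and Section~\ref{sec:conclusion} discusses its scope. Proofs are in the appendices.

\section{Background, Complexity, and SMC Method}\label{sec:main}

\subsection{Cut and Semi-Modular Posteriors}

The cut parameter lies in a separable metric space $(V,\rho)$ with a starting point $\nu_0$. We assume that any two points are joined by a geodesic, chosen measurably. A convex subset of $\mathbb{R}^k$ is the main example. The cut distribution $p$ is any Borel probability measure on $V$.

The parameter $\theta$ lies in a $\sigma$-finite measure space $\X$. Let $q_\nu(\theta)$ be the product of the likelihood and the conditional prior, and put
\[
Z(\nu)=\int q_\nu(\theta)\,d\theta\in(0,\infty),\qquad \mu_\nu=q_\nu/Z(\nu).
\]
For a feedback level $\eta\in[0,1]$ the target is
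\[
\pi_\eta(d\nu,d\theta)=p_\eta(d\nu)\,\mu_\nu(d\theta),\qquad p_\eta(d\nu)\propto Z(\nu)^\eta\,p(d\nu).
\]
Thus $\pi_0$ is the cut posterior and $\pi_1$ is the full posterior. The intermediate members form the $\gamma$-SMI family of Nicholls et al.\ (2022). We wish to estimate $\pi_\eta(g)$ for a function $g(\nu,\theta)$ with $|g|\le1$. All functions and kernels are jointly measurable.

\subsection{Assumptions and Cost Model}

\begin{assump}\label{a:hell}
For all $\nu,\nu'$, we have $\|\sqrt{\mu_\nu}-\sqrt{\mu_{\nu'}}\|_{L^2}\le\rho(\nu,\nu')$.
\end{assump}

This fixes the unit of distance. For a smooth family one can take $\rho$ to be half the Fisher--Rao distance. If the Fisher information of $\nu\mapsto\mu_\nu$ is at most $L^2I$ on $\mathbb{R}^k$, one can take $\rho(\nu,\nu')=L\|\nu-\nu'\|/2$. The $\chi^2$-divergences may be infinite.

\begin{assump}\label{a:mix}
There are $\mu_\nu$-invariant Markov kernels $K_\nu$ and a number $\tau\ge1$ such that $\|\xi K_\nu^t-\mu_\nu\|_{\mathrm{TV}}\le e^{-t/\tau}$ for all $t\ge1$ and all probability measures $\xi\le2\mu_\nu$.
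\end{assump}

This bounds the $2$-warm mixing time used by Mathews et al.\ (2024). It holds for reversible kernels with absolute spectral gap at least $1/\tau$.

\begin{assump}\label{a:ratio}
The measure $p_\eta$ is well defined and $dp_\eta/dp\le M$, where $M\ge2$.
\end{assump}

This is automatic for the cut posterior. Some such condition is needed when $\eta>0$. Multiplying $q_\nu$ by a function of $\nu$ preserves the first two assumptions, and can hide almost all of $p_\eta$ in a set of tiny $p$-measure. The same operation lets one absorb a pilot approximation of $p_\eta$ into $p$.

An algorithm knows $V,\rho,\nu_0,p,\eta,\tau,M,\X$ and $g$, and receives one draw from $\mu_{\nu_0}$. A \emph{query} at any pair $(\nu,\theta)$ returns $q_\nu(\theta)$ and a fresh draw from $K_\nu(\theta,\cdot)$. Queries may be random and adaptive, and other computation is free. The \emph{minimax error} $\err(Q)$ is the infimum of all $\epsilon$ with the following property. For every $\X$ and $g$, some algorithm making at most $Q$ queries satisfies
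\[
\Prob\bigl(|\hat g-\pi_\eta(g)|\le\epsilon\bigr)\ge0.95
\]
for all $(q,K)$ obeying Assumptions~\ref{a:hell}--\ref{a:ratio}. The cut distribution is held fixed in this definition.

\subsection{The Minimax Error}

For $B\ge2$ define
\begin{align*}
\Phi(B)&=\inf_{\Gamma}\int\min\Bigl\{1,\sqrt{\rho(\nu,\Gamma)/B}\Bigr\}\,p(d\nu),\\
\Psi_\eta(B)&=\iint\min\Bigl\{1,\eta\,\rho(\nu,\nu')/\sqrt B\Bigr\}\,p(d\nu)\,p(d\nu'),\\
R_\eta(B)&=B^{-1/2}+\Phi(B)+\Psi_\eta(B).
\end{align*}
The infimum is over curves $\Gamma$ that start at $\nu_0$ and have length at most $B$. It is an average-distance problem of the kind studied by Buttazzo et al.\ (2002). The space $V$ is \emph{$\lambda$-doubling} if every ball is covered by $\lambda$ balls of half the radius. This holds for $\mathbb{R}^k$, with $\lambda$ depending only on $k$.

\begin{theorem}\label{thm:main}
Let $p$ be any cut distribution, and let $\eta\in[0,1]$, $\tau\ge1$ and $B\ge2$.
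\begin{enumerate}
\item[(a)] There is a universal constant $C$ such that
\[
\err\bigl(C\tau B\log^2B\bigr)\le CM\,R_\eta(B).
\]
\item[(b)] If $V$ is $\lambda$-doubling, there are $c,C>0$ depending only on $\lambda$ such that
\[
\err(c\,\tau B)\ge c\,R_\eta(CB\log B).
\]
\end{enumerate}
\end{theorem}

The three terms of $R_\eta$ measure Monte Carlo noise, the difficulty of reaching the relevant conditional posteriors, and the difficulty of comparing their normalizing constants. The dimension of $\theta$ enters only through $\tau$ and $\rho$.

The models that prove part (b) have finite state spaces and reversible kernels with absolute spectral gap at least $1-e^{-1/\tau}$. They also satisfy $|\log(\mu_\nu/\mu_{\nu'})|\le2\rho(\nu,\nu')$ on a common support. Strengthening our assumptions to a spectral gap and bounded importance weights therefore does not change the answer.

\subsection{SMC on a Tree}\label{sec:method}

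Fix a curve $\Gamma$ from $\nu_0$ of length at most $B$, called the \emph{backbone}, and a point $\nu_*\in\Gamma$, called the \emph{hub}. Once the backbone is populated with particles, the work needed for one weighted sample at $\nu$ will be proportional to
\[
\omega(\nu)=1+\rho(\nu,\Gamma)+\eta^2\rho(\nu,\nu_*)^2.
\]
The other inputs are a function $\alpha:V\to[0,\infty)$, an odd integer $N$ and an integer $t$.

\begin{enumerate}
\item \emph{Draw cut parameters.} Sample $\nu_1,\nu_2,\ldots$ from a Poisson process with intensity $\alpha\,dp$.

\item \emph{Connect them.} Build the tree of Lemma~\ref{lem:tree}. It is rooted at $\nu_0$, its edges have length at most $1/12$, and each $\nu_i$ is a leaf below the hub. The path from the hub to $\nu_i$ has $\ell_i=O(1+\rho(\nu_i,\nu_*))$ edges.

\item \emph{Propagate by medians.} Each vertex $v$ stores a particle $X_v$, and the root stores the initial draw. A \emph{read} at $v$ is a fresh draw from $K_v^t(X_v,\cdot)$; it leaves $X_v$ unchanged. For an edge $e$ from $v$ to its child $v'$, make $N$ reads at $v$. Let $X_{v'}$ be a read with the median value of $q_{v'}/q_v$, taking this ratio to be zero where $q_v=0$. Round the median down to an integer power of two and call it $\hat r_e$. If the median is zero, put $\hat r_e=1$.

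\item \emph{Estimate the feedback.} If $\eta=0$, put $W_i=1$. Otherwise let $a_e=q_{v'}/(q_{v'}+\hat r_eq_v)$, with $0/0=0$, and define a \emph{correction} $Y_e$ as follows.
\begin{enumerate}
\item Make reads $\theta$ at $v$, accepting each with probability $a_e(\theta)$. Let $T$ count the rejections before the first acceptance.
\item Obtain $T'$ in the same way at $v'$, with acceptance probability $1-a_e(\theta)$.
\item Put $Y_e=\sum_{j=1}^{T'}j^{-1}-\sum_{j=1}^{T}j^{-1}$.
\end{enumerate}
For each $i$, draw $J_i\sim\mathrm{Poisson}(\Lambda_i)$ with $\Lambda_i=44\eta^2\ell_i^2$. Generate fresh corrections $Y_{i1},\ldots,Y_{iJ_i}$ on independent uniform edges of the path from $\nu_*$ to $\nu_i$, and put
\[
W_i=\prod_{e\text{ on the path}}\hat r_e^{\,\eta}\ \prod_{j=1}^{J_i}\Bigl(1+\frac{\eta\ell_iY_{ij}}{\Lambda_i}\Bigr).
\]

\item \emph{Average.} Make a fresh read $\theta_i$ at each $\nu_i$ and return
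\[
\hat g=\frac{\sum_iW_i\,g(\nu_i,\theta_i)/\alpha(\nu_i)}{\sum_iW_i/\alpha(\nu_i)},
\]
truncated to $[-1,1]$. Return zero if the denominator is not positive.
\end{enumerate}

Step 4 combines the bridge identity of Bennett (1976), the inverse binomial estimator of a logarithm (DeGroot, 1959), and the Poisson estimator of an exponential (Beskos et al., 2006). Its cost is of order $\eta^2\ell_i^2$ reads, so weak feedback requires inspecting only a small part of each path.

\begin{theorem}\label{thm:smc}
Suppose Assumptions~\ref{a:hell}--\ref{a:ratio} hold, $B\ge2$, $\int\omega\alpha\,dp\le B$, and $\alpha=0$ on $\{\omega>B\}$. There are universal constants $C_0,C$ with the following property. Let $N$ be the least odd integer above $C_0\log B$, let $t=\lceil C_0\tau\log B\rceil$, and stop the method after at most $C\tau B\log^2B$ queries. Then, with probability at least $0.95$,
\[
|\hat g-\pi_\eta(g)|\le CM\left\{p(\alpha=0)+\Bigl(\int_{\alpha>0}\frac{dp}{\alpha}\Bigr)^{1/2}\right\}.
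\]
\end{theorem}

Theorem~\ref{thm:main}(a) follows by taking $\alpha\propto\omega^{-1/2}$, the classical allocation for samples of unequal cost (see Glynn and Whitt, 1992). Taking $\alpha$ constant on $\{\omega\le B\}$ gives a version that only needs independent draws from $p$.

The method also covers the posterior of Carmona and Nicholls (2020), which replaces $Z^\eta$ by the normalizing constant of a powered likelihood. Suppose the powered family has an initial draw, satisfies Assumption~\ref{a:mix}, and satisfies Assumption~\ref{a:hell} for the metric $\kappa\rho$ with $0<\kappa\le1$. Suppose also that the resulting marginal satisfies Assumption~\ref{a:ratio}. Compute the weights, with exponent one, on a second tree built for $\kappa\rho$. Its paths have $O(1+\kappa\rho(\nu_i,\nu_*))$ edges, so the same proof gives the upper bounds with $\kappa$ in place of $\eta$.

\section{Travelling Salesman Tours and the Price of Feedback}\label{sec:examples}

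Below, $O^*$ and $\Theta^*$ omit logarithmic factors. The first corollary uses a tour through independent draws as the backbone, and holds in any dimension.

\begin{corollary}\label{cor:tsp}
Let $\mathrm{TSP}_n$ be the expected length of the shortest path from $\nu_0$ through $n\ge2$ independent draws from $p$. Let $\bar\rho=\iint\rho\,dp\,dp$. Then error $O(M/\sqrt n)$ is attained with
\[
O^*\bigl(\tau\,(n+\mathrm{TSP}_n+\eta^2\bar\rho^{\,2}n)\bigr)
\]
queries.
\end{corollary}

For regular cut distributions, none of these terms can be improved.

\begin{corollary}\label{cor:euclid}
Let $V=\mathbb{R}^k$ with the Euclidean metric and $\nu_0=0$. Let $p$ be the law of $D\zeta$, where $D\ge1$ and $\zeta$ has a bounded density with $\E e^{a\|\zeta\|}<\infty$ for some $a>0$. For $\epsilon\le\epsilon_0$, the number of queries necessary and sufficient for error $\epsilon$ is
\begin{equation}\label{eq:three}
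\Theta^*\Bigl(\tau\bigl(\epsilon^{-2}+D\,\epsilon^{-2+2/k}+\eta^2D^2\epsilon^{-2}\bigr)\Bigr).
\end{equation}
The omitted factors are powers of $\log(D/\epsilon)$. The constants and $\epsilon_0$ depend only on $M$ and the law of $\zeta$.
\end{corollary}

With $n=\epsilon^{-2}$, the middle term is $Dn^{1-1/k}$, the tour length of Beardwood et al.\ (1959). It dominates the cost of a cut posterior once $D\ge\epsilon^{-2/k}$. It is smaller by a factor $\epsilon^{-2/k}$ than the cost of annealing separately to each draw. Feedback does not change the order of the cost as long as
\[
\eta\lesssim\max\{D^{-1},\,D^{-1/2}\epsilon^{1/k}\},
\]
and beyond that point the cost grows like $\eta^2$. In the worst case over models, full Bayes costs more than cut Bayes by a factor of order $\min\{D^2,D\epsilon^{-2/k}\}$, up to logarithms. This is so even though the full marginal of $\nu$ is known to be at most twice $p$.

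\paragraph{Other cut distributions.} Take $V=\mathbb{R}$, $\nu_0=0$ and $D\ge1$. If $p=\delta_D$, then $\Phi(B)$ is one for $B\le D/2$ and zero for $B\ge D$. The cost is $\Theta^*(\tau(D+\epsilon^{-2}))$, so the expectation bound of Le Fay et al.\ (2026) has the optimal order in our model. If $p=(\delta_0+\delta_D)/2$ and $\eta=1$, the task is to average over two models with an unknown Bayes factor. Here $\Psi_1(B)=\frac12\min\{1,D/\sqrt B\}$, and the cost is $\Theta^*(\tau D^2\epsilon^{-2})$. If $p$ is Cauchy with scale $D$, then $\Phi(B)\le p(|\nu|>B/3)=O(D/B)$. Travel then contributes only $O^*(\tau D/\epsilon)$, although a tour through $\epsilon^{-2}$ draws typically has length of order $D\epsilon^{-2}$. This is why the general theorem uses $\Phi$ rather than the tour length.

\paragraph{A misspecified computer model.} In Section 3 of Mathews et al.\ (2024), $\mu_\nu=\mathcal{N}_d(wy+(1-w)f(\nu),cI)$ for a $\Delta$-Lipschitz simulator $f$. Two such normals whose means are a distance $x$ apart have squared Hellinger distance $2(1-e^{-x^2/(8c)})\le x^2/(4c)$. Assumption~\ref{a:hell} therefore holds with $\rho=(1-w)\Delta\|\nu-\nu'\|/(2\sqrt c)$. Our upper bound uses Assumption~\ref{a:mix} only to ensure that $t$ steps take a $2$-warm start within $B^{-C_0}$ of stationarity. For the Metropolis-adjusted Langevin algorithm on these targets, $t=O^*(\sqrt d)$ suffices (Wu et al., 2022). For a Gaussian cut distribution, the upper bound in \eqref{eq:three} thus holds with $\sqrt d$ in place of $\tau$. The earlier bound, for $\eta=0$, is of order at least $\sqrt d\,\epsilon^{-4}$.

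\section{Conclusion and Discussion}\label{sec:conclusion}

The cost of modular inference is the sum of the costs of averaging, of travelling between conditional posteriors, and of measuring feedback. Theorem~\ref{thm:main} identifies each of them for every cut distribution on a doubling space.

The lower bound is a worst case over black-box models, and further structure, such as log-concavity or a known transport map, may allow faster methods. Its constants deteriorate with the dimension of $\nu$, so the case of growing dimension remains open. For $\eta>0$ we have not determined the best dependence on $M$. The two budgets in Theorem~\ref{thm:main} differ by a factor of order $\log^3B$. Finally, we count only queries and assume that $\rho$ and $\tau$ are known. We have not tuned the constants or tested the method numerically.

\appendix

\section{Proofs of the Upper Bounds}

In this appendix $C$ denotes a universal constant that may change from line to line.

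\subsection{The Tree and the Particles}

The first lemma is the shallow-light tree construction of Awerbuch et al.\ (1990); see also Khuller et al.\ (1995). Distinct vertices may occupy the same point of $V$.

\begin{lemma}\label{lem:tree}
There is a tree as in Step 2 with at most $C(B+\sum_i\omega(\nu_i))$ vertices and with $1\le\ell_i\le C(1+\rho(\nu_i,\nu_*))$.
\end{lemma}

\begin{proof}
Join $\nu_0$ to $\nu_*$ by a chain of $O(B)$ edges. Then traverse all of $\Gamma$ from $\nu_*$, recording points $x_0=\nu_*,x_1,\ldots,x_m$ at arc length spacing at most $1/12$, with $m=O(B)$. Put $d_j=\lceil12\rho(x_j,\nu_*)\rceil$, so that $|d_j-d_{j-1}|\le1$.

Start with $b=0$ and process $j=1,\ldots,m$. If $j-b\le d_j$, make $x_j$ a child of $x_{j-1}$. Otherwise join the hub to $x_j$ by a new geodesic chain of $\max\{d_j,1\}\le j-b$ edges, and reset $b=j$. By telescoping, the new chains have at most $m$ edges in total. The depth of $x_j$ below the hub is at most $1+d_b+(j-b)\le1+3d_j$.

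Finally, join each $\nu_i$ to its nearest $x_j$ by a geodesic chain of $\max\{1,\lceil12\rho(\nu_i,x_j)\rceil\}\le12\rho(\nu_i,\Gamma)+2$ edges. Since $x_0=\nu_*$, we have $\rho(\nu_i,x_j)\le\rho(\nu_i,\nu_*)$ and $\rho(x_j,\nu_*)\le2\rho(\nu_i,\nu_*)$. This bounds $\ell_i$.
\end{proof}

Warm mixing does not make a read nearly independent of its starting point in total variation, a distinction stressed by Le Fay et al.\ (2026). We use only the following consequence of Assumption~\ref{a:mix}. For $\varphi:\X\to[0,1]$,
\begin{equation}\label{eq:L1}
\|K_\nu^t\varphi-\mu_\nu(\varphi)\|_{L^1(\mu_\nu)}\le2e^{-t/\tau}.
\end{equation}
Indeed, put $u=K_\nu^t\varphi-\mu_\nu(\varphi)$ and $S=\{u>0\}$. The probability measure $\xi=(1+\one_S-\mu_\nu(S))\mu_\nu$ is at most $2\mu_\nu$, and $\xi(u)=\|u\|_1/2$.

For an edge $e=(v,v')$ let $r_e=Z(v')/Z(v)$ and
\[
G_e=\{\theta:\ q_v(\theta)>0,\ r_e/2\le q_{v'}(\theta)/q_v(\theta)\le2r_e\}.
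\]
Outside $G_e$ we have $(\sqrt{\mu_v}-\sqrt{\mu_{v'}})^2\ge\max\{\mu_v,\mu_{v'}\}/16$. Edges have length at most $1/12$, so Assumption~\ref{a:hell} gives
\begin{equation}\label{eq:overlap}
\mu_v(G_e)\ge8/9,\qquad\mu_{v'}(G_e)\ge8/9.
\end{equation}

Condition on the tree, and define the \emph{defect} at $v$ by $\Delta_v=\sup_S\{\Prob(X_v\in S)-2N\mu_v(S)\}$. The law of $X_v$ is the sum of a measure $\xi_v\le2N\mu_v$ and a measure of mass $\Delta_v$. The defect at the root is zero.

\begin{lemma}\label{lem:median}
Let $\beta=e^{-N/8}+34N^2e^{-t/\tau}$. For every edge $e=(v,v')$, both $\Prob(X_{v'}\notin G_e)$ and $\Delta_{v'}$ are at most $\Delta_v+\beta$.
\end{lemma}

\begin{proof}
Write $\Prob_\xi$ for the subprobability measure obtained by starting from $\xi_v$. By \eqref{eq:L1}, \eqref{eq:overlap} and Markov's inequality, the set $\{x:K_v^t(x,G_e)<3/4\}$ has $\xi_v$-measure at most $30Ne^{-t/\tau}$. From any other $x$, Hoeffding's inequality shows that more than half of the reads lie in $G_e$, except with probability $e^{-N/8}$. In that case the median read lies in $G_e$. Hence
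\[
\Prob_\xi(X_{v'}\notin G_e)\le e^{-N/8}+30Ne^{-t/\tau}.
\]
The selected particle is one of $N$ reads, and $\mu_v\le2\mu_{v'}$ on $G_e$. So \eqref{eq:L1} gives, for every $S$,
\[
\Prob_\xi(X_{v'}\in S\cap G_e)\le N\,\xi_vK_v^t(S\cap G_e)\le2N\mu_{v'}(S)+4N^2e^{-t/\tau}.
\]
Adding the remaining mass $\Delta_v$ proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smc}}

We first analyze the method without the query limit.

\paragraph{A good event.} Let $n$ be the number of vertices. Lemma~\ref{lem:tree} gives $\E n\le CB$, so $\Prob(n>C_1B)\le0.01$ for a universal $C_1$. Every draw satisfies $\rho(\nu_i,\nu_*)\le\rho(\nu_i,\Gamma)+B\le2B$, and hence $\ell_i\le CB$. Choose $\delta=c_0B^{-2}$, with a universal $c_0$ so small that $\delta\le0.01/B$ and $24\delta\ell_i\le1/B$. Write $g_i=g(\nu_i,\cdot)$. Let $E$ be the event that $n\le C_1B$ and
\begin{enumerate}
\item[(i)] $\hat r_e\in[r_e/4,2r_e]$ for every edge $e$;
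\item[(ii)] $|K_v^ta_e(X_v)-\mu_v(a_e)|\le\delta$ for every edge $e$ and both of its endpoints $v$;
\item[(iii)] $|K_{\nu_i}^tg_i(X_{\nu_i})-\mu_{\nu_i}(g_i)|\le2\delta$ for every $i$.
\end{enumerate}

Condition on a tree with $n\le C_1B$. By Lemma~\ref{lem:median}, all defects are at most $n\beta$, and (i) fails with probability at most $n^2\beta$. For a fixed vertex and a fixed $\varphi:\X\to[0,1]$, \eqref{eq:L1} gives
\[
\Prob\bigl(|K_v^t\varphi(X_v)-\mu_v(\varphi)|>\delta\bigr)\le n\beta+4Ne^{-t/\tau}/\delta.
\]
The function $a_e$ is random, but under (i) it is one of at most four fixed functions, because $\hat r_e$ is a power of two. We apply the last bound to these functions and to $(1+g_i)/2$, which makes at most $9n$ cases. A union bound gives $\Prob(E^c)\le0.02$ for a large enough universal $C_0$.

\paragraph{The weights.} Let $\mathcal{F}$ be generated by Steps 1--3. Then $E\in\mathcal{F}$, and later reads are independent given $\mathcal{F}$. In this paragraph we work on $E$ and condition on $\mathcal{F}$.

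Put $x=\mu_v(a_e)$ and $y=\mu_{v'}(1-a_e)$. If $I=\int q_vq_{v'}/(q_{v'}+\hat r_eq_v)$, then $x=I/Z(v)$ and $y=\hat r_eI/Z(v')$. Hence $x/y=r_e/\hat r_e$. On $G_e$ both $a_e$ and $1-a_e$ are at least $1/9$, so $x,y\ge8/81$. The actual acceptance probabilities $\tilde x,\tilde y$ are within $\delta$ of $x,y$, and so are at least $1/12$. Now
\[
\E\sum_{j\le T}\frac1j=\sum_{j\ge1}\frac{(1-\tilde x)^j}{j}=-\log\tilde x,\qquad
\E\Bigl(\sum_{j\le T}\frac1j\Bigr)^2\le2\,\E T\le22,
\]
and similarly for $T'$. It follows that
\[
|\E Y_e-\log(r_e/\hat r_e)|\le24\delta,\qquad\E Y_e^2\le44.
\]
Each correction uses at most $24$ reads on average.

If $J\sim\mathrm{Poisson}(\Lambda)$ and $U_1,U_2,\ldots$ are independent copies of $U$, independent of $J$, then $\E\prod_{j\le J}U_j=\exp\{\Lambda(\E U-1)\}$. Apply this to the factors of $W_i$ and to their squares. The ratios $r_e$ telescope, and we obtain
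\[
\E[W_i\mid\mathcal{F}]=\Bigl(\frac{Z(\nu_i)}{Z(\nu_*)}\Bigr)^{\eta}e^{u_i},\quad|u_i|\le\frac1B,\qquad
\E[W_i^2\mid\mathcal{F}]\le e\,\E[W_i\mid\mathcal{F}]^2.
\]
Let $f=dp_\eta/dp$. Multiplying all weights by the constant $f(\nu_*)=Z(\nu_*)^\eta/p(Z^\eta)$ leaves $\hat g$ unchanged. After doing so, $\E[W_i\mid\mathcal{F}]=f(\nu_i)e^{u_i}$ and $\E[W_i^2\mid\mathcal{F}]\le e^2M^2$.

\paragraph{The error.} Let $S_g$ and $S_1$ be the numerator and denominator in Step 5. Put
\[
\bar S_g=\sum_i\frac{f(\nu_i)\mu_{\nu_i}(g_i)}{\alpha(\nu_i)},\qquad\sigma^2=\int_{\alpha>0}\frac{dp}{\alpha}.
\]
Given $\mathcal{F}$, all the $W_i$ and $\theta_i$ are independent. The formulas for the mean and variance of a sum over a Poisson process give
\begin{align*}
\E\bigl[\one_E\,|S_g-\E[S_g\mid\mathcal{F}]|\bigr]&\le eM\Bigl(\E\sum_i\alpha(\nu_i)^{-2}\Bigr)^{1/2}=eM\sigma,\\
\E\bigl[\one_E\,|\E[S_g\mid\mathcal{F}]-\bar S_g|\bigr]&\le\frac{3M}{B}\,\E\sum_i\alpha(\nu_i)^{-1}\le\frac{3M}{B},\\
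\E|\bar S_g-\pi_\eta(g)|&\le M\sigma+Mp(\alpha=0).
\end{align*}
The same bounds hold with $g$ replaced by $1$. Since $\int\alpha\,dp\le B$, Cauchy--Schwarz gives $p(\alpha>0)\le\sigma\sqrt B$. Hence $p(\alpha=0)+\sigma\ge B^{-1/2}$, which absorbs the term $3M/B$. Considering $S_1\ge1/2$ and $S_1<1/2$ separately shows that
\[
|\hat g-\pi_\eta(g)|\le4|S_g-\pi_\eta(g)|+4|S_1-1|.
\]
By Markov's inequality, the probability that $E$ holds and the stated bound fails is at most $0.02$ for large $C$.

\paragraph{The cost.} A read and its density evaluations take at most $t+2$ queries. Step 3 uses at most $nN$ reads. On $E$, Steps 4 and 5 use at most $\sum_i(1+24\Lambda_i)\le C\sum_i\omega(\nu_i)$ reads in conditional expectation. The expectation of $\one_E$ times the number of queries is therefore at most $CBNt$. A suitable limit of order $\tau B\log^2B$ is exceeded on $E$ with probability at most $0.01$. The failure probabilities sum to $0.05$. \qed

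\subsection{Proof of Theorem~\ref{thm:main}(a)}

Choose a curve $\Gamma_0$ whose integral in the definition of $\Phi(B)$ is at most $\Phi(B)+B^{-1/2}$. If this integral is at least $1/2$, then $R_\eta(B)\ge1/2$ and the output zero suffices. Otherwise the set $\{\rho(\cdot,\Gamma_0)<B\}$ has mass at least $1/2$. By averaging, it contains a point $\nu_*$ with
\[
\int\min\{1,\eta\rho(\nu,\nu_*)/\sqrt B\}\,p(d\nu)\le2\Psi_\eta(B).
\]
Add a detour to $\nu_*$, obtaining a backbone $\Gamma$ of length at most $3B$. Put
\[
s=\sqrt{\omega/B},\qquad\phi=\int\min\{1,s\}\,dp\le2R_\eta(B),\qquad\alpha=\frac{\one\{s\le1\}}{\phi s}.
\]
Then $\int\omega\alpha\,dp\le B$, $p(\alpha=0)\le\phi$ and $\int_{\alpha>0}\alpha^{-1}dp\le\phi^2$. Apply Theorem~\ref{thm:smc} with $3B$ in place of $B$. \qed

\section{Proof of the Lower Bound}

Here constants may depend on $\lambda$. Fix $B\ge2$, put $\gamma=1/288$ and $Q=\gamma\tau B/1600$, and take any $\epsilon>\err(Q)$. It suffices to prove
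\begin{equation}\label{eq:goals}
B^{-1/2}\le4\epsilon,\qquad\Psi_\eta(B)\le C\epsilon,\qquad\Phi(CB\log B)\le C\epsilon,
\end{equation}
because each term of $R_\eta$ is nonincreasing.

\subsection{Reduction to Walkers}

A \emph{finite family} consists of a finite set $\Y$, functions $L_\nu(y)>0$ and $|g(\nu,y)|\le1$, and finitely many members $s$. Member $s$ has positive rational weights $m^s(y)$ and transition matrices $P^s_\nu$. We require that $L_\nu m^s$ satisfies Assumptions~\ref{a:hell} and~\ref{a:ratio} with $M=2$. We also require that $P^s_\nu$ is reversible for $\mu^s_\nu\propto L_\nu m^s$, with second eigenvalue at most $1-\gamma$.

A \emph{walker} knows the family but not $s$. It receives a draw from $\mu^s_{\nu_0}$ and makes at most $B/16$ calls. A call returns a draw from $P^s_\nu(y,\cdot)$, for any chosen $\nu$ and any state $y$ that the walker has already seen.

We will use one observation twice. Suppose that each state of a reversible chain is split into copies, and that the copy is redrawn from its conditional law after every transition. The new chain is reversible and has the same nonzero eigenvalues.

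\begin{lemma}\label{lem:walker}
For every finite family, some walker has error at most $\epsilon$ with probability at least $0.93$ under each member.
\end{lemma}

\begin{proof}
We hide the weights behind random labels, a standard device for oracle lower bounds (e.g.\ Childs et al., 2003). Take large integers $J$ and $U$, with every $Jm^s(y)$ an integer. For each $y$, draw a list $S_y$ of $Jm^s(y)$ independent uniform labels from $\{1,\ldots,U\}$. On $\X=\Y\times\{1,\ldots,U\}$, with counting measure, put
\[
q_\nu(y,u)=L_\nu(y)\one\{u\in S_y\}.
\]
From a point of the support, $K_\nu$ draws $y'$ using the matrix $\exp\{(P^s_\nu-I)/(\gamma\tau)\}$, and then picks a uniform entry of $S_{y'}$. Other points stay fixed.

Suppose the labels are distinct. Then the Hellinger distances, $p_\eta$ and $\pi_\eta(g)$ are those of member $s$. The kernel $K_\nu$ is reversible and contracts mean-zero functions in $L^2(\mu_\nu)$ by $e^{-1/\tau}$. Any $\xi\le2\mu_\nu$ has $\|d\xi/d\mu_\nu-1\|_2\le1$, so Assumption~\ref{a:mix} holds. Since $\epsilon>\err(Q)$, one algorithm with at most $Q$ queries succeeds on all these models with probability at least $0.95$.

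The walker simulates this algorithm. It issues its initial state with a uniform label. At a query $(\nu,(y,u))$ for which $(y,u)$ has been issued, it reports $L_\nu(y)$. It then applies $P^s_\nu$ a $\mathrm{Poisson}(1/(\gamma\tau))$ number of times from $y$, and issues the endpoint with a fresh uniform label. At any other query it reports zero and returns $(y,u)$.

Couple the real and simulated runs so that they agree until one of three events occurs: two labels in the lists coincide, a list entry is picked twice, or a query names an entry not yet issued. Their probabilities are $O(J^2/U)$, $O((Q+1)^2/J)$ and $O(QJ/U)$, with constants depending only on the family. The last bound holds because unissued labels are independent of the simulated transcript. Taking $J$ and then $U$ large makes the total at most $0.01$. The expected number of calls is at most $Q/(\gamma\tau)=B/1600$, so stopping at $B/16$ calls loses at most another $0.01$.
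\end{proof}

Suppose the walker's transcripts under two members have Kullback--Leibler divergence at most one. By Pinsker's inequality their total variation distance is below $0.86=0.93-0.07$. The two success events cannot then be disjoint, so the two values of $\pi_\eta(g)$ differ by at most $2\epsilon$. We call this the \emph{two-point bound}.

Take $\Y=\{\pm1\}$, $L=1$ and $g=y$. Let $m^0=1$ and $m^1=1+\delta y$, where $\delta=1/\lceil\sqrt B\rceil$, and let $P^s_\nu$ draw independently from $\mu^s_\nu$. The divergence is at most $(B/16+1)\delta^2\le1$. Hence $\delta\le2\epsilon$, which proves the first claim in \eqref{eq:goals}.

The other two constructions use the next lemma.

\begin{lemma}\label{lem:chain}
Let $w_\nu$ be positive weights on a finite tree, and let $\mu_\nu\propto w_\nu$.
\begin{enumerate}
\item[(a)] If each $\log w_\nu(y)$ is $1$-Lipschitz in $\nu$, then $|\log(\mu_\nu/\mu_{\nu'})|\le2\rho(\nu,\nu')$ and Assumption~\ref{a:hell} holds.
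\item[(b)] Fix $\nu$. Suppose the weights are nonincreasing away from a vertex $o$. Suppose also that, with $o$ as root, the subtree at each $y\ne o$ has weight at most $3w_\nu(y)$. Then a chain that moves from $y$ to each neighbor $y'$ with probability $\frac14\min\{1,w_\nu(y')/w_\nu(y)\}$, and otherwise stays put, has spectral gap at least $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the logarithm of the normalizing sum is also $1$-Lipschitz. The Hellinger bound then follows from $|\sqrt x-\sqrt y|=(\sqrt x+\sqrt y)\tanh(|\log(x/y)|/4)$.

For (b), a set $S$ not containing $o$ is covered by the subtrees at those $y\in S$ whose parent is outside $S$. The stationary flow from such a $y$ to its parent is $\mu_\nu(y)/4$. So the flow out of $S$ is at least $\mu_\nu(S)/12$. Passing to complements when $o\in S$, we see that the conductance is at least $1/12$. The spectral gap of a reversible chain is at least half its squared conductance (Sinclair and Jerrum, 1989).
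\end{proof}

\subsection{The Feedback Term}

Assume $\eta>0$ and put $T=\sqrt B/\eta$. Let $\nu,\nu'$ be independent draws from $p$, and put $A=\E\min\{T,\rho(\nu,\nu')\}=T\Psi_\eta(B)$. We may assume $A>0$. The next lemma is a truncated form of an average-distortion embedding into the line; compare Rabinovich (2008).

\begin{lemma}\label{lem:line}
There is a $1$-Lipschitz function $h:V\to[0,T]$ with $\E|h(\nu)-h(\nu')|\ge cA$.
\end{lemma}

\begin{proof}
Let $r=A/8$. Choose a maximal $r$-separated set of centers, and partition $V$ into Borel cells, each within distance $r$ of its center. By doubling, we can color the centers greedily with $\chi=\chi(\lambda)$ colors so that centers of one color are at least $4r$ apart. The cells of some color have total mass at least $1/\chi$.

Suppose one of these cells, with center $z$, has mass at least $1/(3\chi)$. Take $h=\min\{T,\rho(\cdot,z)\}$. The triangle inequality gives $\E h\ge A/2=4r$, while $h\le r$ on the cell. Hence $\E|h(\nu)-h(\nu')|\ge r/\chi$.

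Otherwise these cells split into two groups, each of mass at least $1/(3\chi)$. Let $h$ be the distance to the centers of the first group, truncated at $T$. Then $h\le r$ on the first group and $h\ge3r$ on the second. The expectation is at least $2r/(9\chi^2)$.
\end{proof}

Let $\Y=\{0,\ldots,\lceil T\rceil\}$, and let $L_\nu(j)\propto e^{-|j-h(\nu)|}$ be normalized to sum to one. The two members are
\[
m^0(j)=1,\qquad m^1(j)=e^{\delta j}.
\]
Here $e^\delta$ is rational and $c_1/2\le\delta\sqrt B\le c_1$, for a small universal $c_1\le1/10$. Use the chains of Lemma~\ref{lem:chain} on the path $\Y$, with weights $m^s(j)e^{-|j-h(\nu)|}$. These weights are unimodal. After the first step away from a mode, they fall by a factor at least $e^{0.9}$ per step. So both parts of the lemma apply.

Since $L_\nu(j)\le e^{1/2-|j-h(\nu)|}$, the function $u\mapsto\log\sum_jL_\nu(j)e^{u(j-h(\nu))}$ has first and second derivatives bounded by a universal constant on $[0,1/10]$. Therefore, uniformly in $\nu$,
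\[
Z^0(\nu)=1,\qquad\log Z^1(\nu)=\delta h(\nu)+O(\delta),\qquad\mathrm{KL}(\mu^1_\nu\,\|\,\mu^0_\nu)=O(\delta^2).
\]
Under member $0$ we have $p_\eta=p$. Let $f=dp_\eta/dp$ under member $1$. The oscillation of $\log f$ is at most $\eta\delta T+O(\delta)=O(c_1)$. So $1/2\le f\le2$ for small $c_1$, and Assumption~\ref{a:ratio} holds.

Between the two members, each move probability changes by a factor in $[e^{-\delta},e^\delta]$. The holding probability is at least $1/2$ and changes by at most $(e^\delta-1)/2$. Each call therefore contributes at most $(e^\delta-1)^2$ to the divergence. By the chain rule, the divergence between transcripts is $O(B\delta^2)$, which is at most one for small $c_1$.

Take $g=\operatorname{sign}(f(\nu)-1)$. The two-point bound and Lemma~\ref{lem:line} give
\[
2\epsilon\ge\E|f(\nu)-1|\ge\tfrac14\E|\log f(\nu)-\log f(\nu')|\ge c\,\eta\delta A-C\delta\ge c'\Psi_\eta(B)-CB^{-1/2}.
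\]
Together with the first claim in \eqref{eq:goals}, this proves the second.

\subsection{The Travel Term}

Put $r_0=6\log B\ge4$. A \emph{$\kappa$-obstruction} is a finite collection of Borel sets $A_i\subset V$ with radii $r_i\ge r_0$, such that
\[
p(A_i)\ge\kappa\sqrt{r_i/B},\qquad\sum_ir_i\ge B,
\]
and the neighborhoods $\{\rho(\cdot,A_i)<r_i\}$ are pairwise disjoint and do not contain $\nu_0$. We show that an obstruction forces a large error, and that a short curve exists when there is no obstruction.

\begin{lemma}\label{lem:locks}
There is no $\kappa$-obstruction with $\kappa=80\epsilon$.
\end{lemma}

\begin{proof}
Suppose there is one. By discarding sets we may assume that it has $m\le B/4+1\le B$ members. Following Bakhvalov (1959), we attach a random sign to each set. We arrange that reading the $i$th sign takes at least $r_i/8$ calls.

\emph{The model.} Take a tree with a center $0$ and $m$ legs, where leg $i$ has vertices $(i,j)$ for $1\le j\le\lceil r_i\rceil$. Define
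\[
h_i(\nu)=\tfrac12\bigl\{(r_i-\rho(\nu,A_i))_+-\log m\bigr\},\qquad
w_\nu(0)=1,\qquad w_\nu(i,j)=e^{h_i(\nu)-|j-h_i(\nu)|}.
\]
The log weights are $1$-Lipschitz. For each $\nu$, at most one leg is \emph{active}, meaning that $\rho(\nu,A_i)<r_i$. Inactive legs have weights $e^{-j}/m$, and their total weight is at most $1/(e-1)$.

If an active leg has $h_i(\nu)>1/2$, let $o$ be its vertex with $j$ nearest to $h_i(\nu)$. Otherwise let $o=0$. The weights are nonincreasing away from $o$. After the first step they fall by a factor at least $e$ per step, and the subtree at any $y\ne o$ has weight at most
\[
\Bigl(\frac{e}{e-1}+\frac{1}{e-1}\Bigr)w_\nu(y)\le3w_\nu(y).
\]
The second summand accounts for the inactive legs when the subtree contains the center, in which case $w_\nu(y)\ge1$. The move probabilities from the center sum to at most $(1+e^{-1})/4$. So the chain of Lemma~\ref{lem:chain} is well defined and has gap at least $\gamma$.

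Call $(i,j)$ \emph{deep} if $j\ge r_i/8$. For $\nu\in A_i$ we have $h_i(\nu)\ge r_i/4$, so $o$ is a deep vertex of leg $i$. It has at most two neighbors, and therefore carries at least $1/7$ of the total weight.

Let $\Y$ consist of pairs $(y,b)$, with $y$ a vertex and $b=\pm1$. Put $g=b$ and $L_\nu(y,b)=w_\nu(y)/\sum_{y'}w_\nu(y')$. For $s\in\{\pm1\}^m$, let $m^s(y,b)=1+s_ib/2$ if $y$ is deep in leg $i$, and let $m^s(y,b)=1$ otherwise. The matrix $P^s_\nu$ moves $y$ by the chain above and then redraws $b$. Since $Z\equiv2$, we have $p_\eta=p$, and this is a finite family. Moreover,
\[
\pi_\eta(g)=\tfrac12\sum_is_iu_i,\qquad u_i\ge p(A_i)/7,
\]
where $u_i$ is the probability of the deep part of leg $i$. It does not depend on $s$.

\emph{The error.} Choose $s$ uniformly. With probability at least $1-e^{-1}$, the walker starts at the center. Call a leg \emph{opened} if the walker sees one of its deep vertices. Each call reveals at most one new vertex, adjacent to one already seen. After a start at the center, the opened legs therefore satisfy $\sum r_i/8\le B/16$, and the unopened legs satisfy $\sum r_i\ge B/2$.

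The likelihood of the transcript does not involve the signs of unopened legs. Given the transcript and the walker's own randomness, those signs are thus independent and uniform. Their contribution $S$ to $\pi_\eta(g)$ is symmetric, with variance
\[
v^2\ge\frac14\sum_{i\text{ unopened}}\frac{\kappa^2r_i}{49B}\ge\Bigl(\frac{\kappa}{20}\Bigr)^2=(4\epsilon)^2
\]
and fourth moment at most $3v^4$. The Paley--Zygmund inequality gives $\Prob(|S|>\epsilon)\ge(15/16)^2/3$. By symmetry, $\Prob(|S-a|>\epsilon)\ge0.14$ for every real $a$. Every walker therefore fails with probability at least $0.14(1-e^{-1})>0.07$ for some $s$. This contradicts Lemma~\ref{lem:walker}.
\end{proof}

\begin{lemma}\label{lem:curve}
If there is no $\kappa$-obstruction, then $\Phi(CB\log B)\le C\kappa+5B^{-1/2}$.
\end{lemma}

\begin{proof}
If $B<r_0$, then $B<25$ and the claim is trivial. Otherwise define
\[
F(\Gamma)=\int\one\{\rho(\nu,\Gamma)\ge32r_0\}\,\min\Bigl\{1,\sqrt{\rho(\nu,\Gamma)/(32B)}\Bigr\}\,p(d\nu).
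\]
We claim that there is $\chi=\chi(\lambda)$ with the following property. Every curve $\Gamma$ from $\nu_0$ can be enlarged, adding length at most $64\chi B$, to a curve $\Gamma'$ with
\begin{equation}\label{eq:contract}
F(\Gamma')\le F(\Gamma)/4+4\chi\kappa.
\end{equation}

\emph{Cells.} Write $d=\rho(\cdot,\Gamma)$, and consider the scales $r=B,B/2,B/4,\ldots$ that are at least $r_0$. Put $U_B=\{d\ge16B\}$, and $U_r=\{16r\le d<32r\}$ for $r<B$. These sets cover $\{d\ge32r_0\}$. Choose a maximal $r$-separated set of centers in each $U_r$. Partition $U_r$ into countably many Borel cells, each within distance $r$ of its center.

On the open $r$-neighborhood of a cell of scale $r$ we have $d>15r$, so this neighborhood misses $\nu_0$. If $r<B$, we also have $d<33r$ there. Hence two such neighborhoods can meet only if their scales differ by a factor at most two and their centers are within six times the smaller scale. By doubling, each neighborhood meets fewer than $\chi=\chi(\lambda)$ others. Color the cells greedily with $\chi$ colors so that neighborhoods of one color are disjoint.

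\emph{Heavy cells.} Call a cell of scale $r$ heavy if its mass is at least $\kappa\sqrt{r/B}$. Since there is no obstruction, the heavy cells of each color are finite in number and satisfy $\sum r<B$. In particular, none has scale $B$. Form $\Gamma'$ by adding a return trip from $\Gamma$ to the center of each heavy cell. This adds length at most $64\chi B$. On a heavy cell, the distance to the curve falls to at most $r\le d/16$. Since $d<32B$ there, the integrand of $F$ falls by a factor at least four.

\emph{Light cells.} On any other cell of scale $r$, the integrand is at most $\sqrt{r/B}$. Fix a color. At each scale, merge its light cells successively into groups with mass between $\kappa\sqrt{r/B}$ and $2\kappa\sqrt{r/B}$. This leaves one remainder of mass at most $\kappa\sqrt{r/B}$. The groups from all scales have disjoint neighborhoods, so they too satisfy $\sum r<B$. They contribute at most $\sum2\kappa r/B\le2\kappa$ to $F$. The remainders contribute at most $\kappa(1+1/2+\cdots)=2\kappa$. Summing over the colors proves \eqref{eq:contract}.

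Start from the constant curve at $\nu_0$ and apply \eqref{eq:contract} $\lceil\log B\rceil$ times. The result has length at most $B'=192\chi B\log B$ and satisfies $F\le B^{-1}+6\chi\kappa$. Since $B'\ge32B$ and $32r_0/B'\le1/B$, we conclude that $\Phi(B')\le F+B^{-1/2}$.
\end{proof}

Lemmas~\ref{lem:locks} and~\ref{lem:curve}, with the first claim in \eqref{eq:goals}, give the third. Letting $\epsilon$ decrease to $\err(Q)$ proves Theorem~\ref{thm:main}(b). \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:tsp}]
For each of $n$ draws, consider its distance to the nearest of $\nu_0$ and the other draws. This is at most the distance to its predecessor on the shortest path. By exchangeability, its mean is at most $\mathrm{TSP}_n/n$. So the shortest path $\Gamma$ through $n-1$ draws satisfies $\E\int\rho(\nu,\Gamma)\,dp\le\mathrm{TSP}_n/n$, and its mean length is at most $\mathrm{TSP}_n$. By Markov's inequality, some realization is within a factor three of both bounds. Jensen's inequality then gives $\Phi(B)\le n^{-1/2}$ for $B\ge3\,\mathrm{TSP}_n$. Also $\Psi_\eta(B)\le\eta\bar\rho/\sqrt B$. Apply Theorem~\ref{thm:main}(a) with $B=n+3\,\mathrm{TSP}_n+\eta^2\bar\rho^{\,2}n$.
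\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
A cube centered at zero with side $S=CD\log(1/\epsilon)$ has mass at least $1-\epsilon$. Divide it into $m^k$ equal cubes, where $m=\lceil\epsilon^{-2/k}\rceil$. There is a curve from zero through their centers with length at most $CSm^{k-1}$, and it passes within $CS/m$ of every point of the cube. Thus $\Phi(B)\le2\epsilon$ for $B\ge CSm^{k-1}$. Since $\Psi_\eta(B)\le C\eta D/\sqrt B$, Theorem~\ref{thm:main}(a) gives the upper bound after rescaling $\epsilon$ by a constant.

Conversely, suppose that $R_\eta(B)<x<1/2$. Then $B>x^{-2}$. Two independent draws are at distance at least $cD$ with probability at least $1/2$. Hence $\Psi_\eta(B)\ge\frac12\min\{1,c\eta D/\sqrt B\}$, and $B\ge c'\eta^2D^2x^{-2}$.

Since $\Phi(B)<x$, Markov's inequality shows that half the mass lies within $r=4x^2B\le B$ of some curve of length at most $B$. This neighborhood is covered by $O(B/r)$ balls of radius $2r$, so its mass is at most $CBr^{k-1}/D^k$. It follows that $B\ge cDx^{-2+2/k}$. Theorem~\ref{thm:main}(b), with $x$ a constant multiple of $\epsilon$, now gives the lower bound.
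\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Awerbuch, B., Baratz, A., and Peleg, D. (1990). Cost-sensitive analysis of communication protocols. \emph{Proceedings of PODC}.

Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskovskogo Universiteta}, 4.

Beardwood, J., Halton, J.~H., and Hammersley, J.~M. (1959). The shortest path through many points. \emph{Proceedings of the Cambridge Philosophical Society}, 55.

Bennett, C.~H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{Journal of Computational Physics}, 22.

Beskos, A., Papaspiliopoulos, O., Roberts, G.~O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68.

Boixo, S. and Somma, R.~D. (2010). Necessary condition for the quantum adiabatic approximation. \emph{Physical Review A}, 81.

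Buttazzo, G., Oudet, E., and Stepanov, E. (2002). Optimal transportation problems with free Dirichlet regions. In \emph{Variational Methods for Discontinuous Structures}. Birkh\"auser.

Carmona, C.~U. and Nicholls, G.~K. (2020). Semi-modular inference: enhanced learning in multi-modular models by tempering the influence of components. \emph{Proceedings of AISTATS}. arXiv:2003.06804.

Childs, A.~M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S., and Spielman, D.~A. (2003). Exponential algorithmic speedup by a quantum walk. \emph{Proceedings of STOC}.

DeGroot, M.~H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 30.

Glynn, P.~W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. \emph{Operations Research}, 40.

Hutchings, G., Rumsey, K., Bingham, D., and Huerta, G. (2024). Enhancing approximate modular Bayesian inference by emulating the conditional posterior. arXiv:2410.19028.

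Jacob, P.~E., O'Leary, J., and Atchad\'e, Y.~F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{Journal of the Royal Statistical Society B}, 82.

Khuller, S., Raghavachari, B., and Young, N. (1995). Balancing minimum spanning trees and shortest-path trees. \emph{Algorithmica}, 14.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. \emph{Proceedings of COLT}. arXiv:1608.04223.

Le Fay, Y., Chopin, N., and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Liu, F., Bayarri, M.~J., and Berger, J.~O. (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. \emph{Bayesian Analysis}, 4.

Liu, Y. and Goudie, R.~J.~B. (2022). Stochastic approximation cut algorithm for inference in modularized Bayesian models. \emph{Statistics and Computing}, 32.

Mathews, J., Gopalan, G., Gattiker, J., Smith, S., and Francom, D. (2024). Sequential Monte Carlo for cut-Bayesian posterior computation. arXiv:2406.07555.

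Nicholls, G.~K., Lee, J.~E., Wu, C.-H., and Carmona, C.~U. (2022). Valid belief updates for prequentially additive loss functions arising in semi-modular inference. arXiv:2201.09706.

Plummer, M. (2015). Cuts in Bayesian graphical models. \emph{Statistics and Computing}, 25.

Rabinovich, Y. (2008). On average distortion of embedding metrics into the line. \emph{Discrete and Computational Geometry}, 39.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82.

\v{S}tefankovi\v{c}, D., Vempala, S., and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{Journal of the ACM}, 56.

Wu, K., Schmidler, S., and Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{Journal of Machine Learning Research}, 23.

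Yu, X., Nott, D.~J., and Smith, M.~S. (2023). Variational inference for cutting feedback in misspecified models. \emph{Statistical Science}, 38.
\par}

\end{document}
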